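# On the $O(1/t^{1/p+1/q})$ Convergence Rate of Alternating Direction Type Methods for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method has a worst-case $O(1/t)$ rate, with or without logarithmic-quadratic proximal regularization. We show that its subproblems support faster dimension-free rates when the penalty matrix is adapted at every iteration. Consider a maximal monotone complementarity problem, split between the operator and the cone, with known bounds on the $\ell_p$ norm of a solution and the $\ell_q$ norm of its slack. Sign violations are measured in the dual norms, and the number $t$ of iterations is fixed in advance. For $1<p,q\le2$, an explicit scheme with diagonal penalties has the ergodic rate $O(1/t^{1/p+1/q})$ on the nonnegative orthant. For $p=q=1$, a scheme with a logarithmic-entropic regularization has the nonergodic rate $O(\log t/t^2)$, also on the semidefinite cone. No smoothness, strong monotonicity, or strict feasibility is assumed. In high dimension, no deterministic method based on such subproblems can improve the exponent $1/p+1/q$.

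**Key words.** alternating direction method of multipliers, complementarity problem, penalty matrix, self-concordance, convergence rate, lower complexity bound

**AMS subject classifications.** 90C25, 90C33, 90C22, 90C60

## 1. Introduction

The alternating direction method of multipliers (ADM) of [14, 16] converges at the ergodic rate $O(1/t)$ [18]. Yuan and Li [31] combined it with the logarithmic-quadratic proximal (LQP) regularization of [2], so that equations take the place of complementarity subproblems. Tao and Yuan [28] proved that this combination retains the $O(1/t)$ rate for any fixed positive definite penalty matrix. They closed by asking about other interior-point-oriented regularizations and about nonergodic rates.

Their theorem shows that an interior regularization does not slow ADM down. We ask whether ideas of this kind can make it faster, and by how much. We study the question for the complementarity problem: Find $(x^*,s^*)$ such that

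$$s^*\in M(x^*),\qquad 0\le x^*\perp s^*\ge0, \tag{1.1}$$

where $M:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone. Linear equality constraints enter $M$ through their normal cone. Thus (1.1) contains linear and convex quadratic programming. It also contains the variational inequalities of [28] whenever their operators are continuous and monotone on the whole space.

When ADM is applied to (1.1) with the splitting $x-y=0$, $y\ge0$, the operator is used only in the subproblem

$$s^k=\lambda^k-H_k(x^k-y^k),\qquad s^k\in M(x^k), \tag{1.2}$$

where $H_k$ is a symmetric positive definite penalty matrix. This subproblem has no sign constraints. For a linear or quadratic program it is one linear system. We count the subproblems (1.2), and we allow a method to choose $y^k$, $\lambda^k$, and $H_k$ freely.

Let $p,q\in[1,2]$, with conjugate exponents $p',q'$. We assume that some solution satisfies

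$$\|x^*\|_p\le\rho,\qquad \|s^*\|_q\le\sigma \tag{1.3}$$

for known $\rho,\sigma>0$. The error $\mathcal E_{p,q}$, defined in (2.1), is the sum of a gap and of the sign violations in the dual norms. We prove three results.

1. For $1<p,q\le2$, an explicit scheme with diagonal $H_k$ reaches
$$\mathcal E_{p,q}=O\big(p'q'\rho\sigma/t^{1/p+1/q}\big)$$
with $t$ subproblems (Theorem 3.3). If an exponent equals one, its conjugate is replaced by $2+\log t$ in this bound.
2. For $p=q=1$, the last iterate of a second scheme satisfies $\mathcal E_{1,1}=O(\rho\sigma\log t/t^2)$. This holds on the semidefinite cone as well, with $\rho$ and $\sigma$ bounding traces (Theorem 4.3).
3. If $n\ge1100(t+1)^5$, every deterministic method that uses $t$ subproblems has error at least $\rho\sigma/(32(t+1)^{1/p+1/q})$ for some maximal monotone $M$ (Theorem 5.1).

The implied constants are absolute. Hence, for fixed $1<p,q\le2$, the best dimension-free rate of deterministic methods is determined up to a constant factor. The familiar $O(1/t)$ is the case $p=q=2$.

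The gain has a price. The penalty changes at every iteration, so a single factorization cannot be reused. Also, (1.2) involves all of $M$: we separate the operator from the cone, but we do not separate two blocks of the operator as in [28].

The sublinear estimates for ADM known to us are Euclidean, and converting them to the setting (1.3) gives no exponent larger than one. Nonergodic estimates for ADM with LQP appear in [6]. The order $1/t$ is optimal for Euclidean proximal splitting [21, 30], and the KKT residual of unmodified ADM can be of order $t^{-1/2}$ [7]. Variable penalties are analyzed in [17, 19], and metric selection under smoothness and strong convexity in [15]. Other links between ADM and interior-point methods are developed in [22, 27].

The closest faster rates come from optimization with weighted least-squares solves. Interior-point methods halve the duality gap in $O(\sqrt n)$ solves [26]. Width reduction and ball acceleration give the exponent $1/3$ in the dimension for $\ell_\infty$ regression [5, 8, 11], and related exponents for other norms [1]. The accuracy dependence $\epsilon^{-2/3}$ in [5] corresponds to our case $(p,q)=(2,1)$; it also occurs for matrix games (see [20]). Remark 3.4 recovers the $n^{1/3}$ and $\sqrt n$ bounds, up to logarithms, from our first scheme. To our knowledge, the rates above are new for general monotone operators when $(p,q)\ne(2,2)$, and a dimension-free rate near $1/t^2$ is new even for linear programs.

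Several ingredients are borrowed. The first scheme combines the separating inequality of projective splitting [10], dual averaging [25], and a count of long and short steps in the spirit of [8]. The second uses the generalized Newton step of [29] with a new regularizer and homotopy. See [12] for earlier self-concordant trace functions and [9] for path-following estimates without a barrier parameter. The lower bound uses a resisting oracle in the sense of [23].

Section 2 collects preliminaries. Section 3 establishes the general rate, and section 4 treats the case $p=q=1$. Section 5 proves the lower bound, and section 6 concludes. Two technical proofs are placed in appendices.

## 2. Preliminaries

We write $v_+$ and $v_-=(-v)_+$ for the positive and negative parts of $v$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural.

### 2.1. A measure of accuracy

The Fitzpatrick function [13] of $M$ is

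$$F_M(\bar x,\bar s)=\sup_{s\in M(x)}\{\langle\bar x,s\rangle+\langle x,\bar s\rangle-\langle x,s\rangle\},$$

where the supremum runs over the graph of $M$. It is convex. It satisfies $F_M(\bar x,\bar s)\ge\langle\bar x,\bar s\rangle$, with equality exactly on the graph [3, Chapter 20]. Define

$$\mathcal E_{p,q}(\bar x,\bar s)=\max\{F_M(\bar x,\bar s),0\}+\rho\|\bar s_-\|_{p'}+\sigma\|\bar x_-\|_{q'}. \tag{2.1}$$

Then $\mathcal E_{p,q}$ vanishes exactly at the solutions of (1.1). It also bounds a gap of the kind used in [18, 28]. Indeed, if $x\ge0$, $\|x\|_p\le\rho$, and $s\in M(x)$, then

$$\langle\bar x-x,s\rangle\le F_M(\bar x,\bar s)-\langle x,\bar s\rangle\le\mathcal E_{p,q}(\bar x,\bar s).$$

For a linear program, the graph of $M$ consists of the pairs satisfying the primal and dual equations. On this graph, $F_M$ is the duality gap.

Replacing each point $(x,s)$ of the graph by $(\beta x,\gamma s)$, with $\beta,\gamma>0$, changes $(\rho,\sigma)$ to $(\beta\rho,\gamma\sigma)$. It preserves the form of (1.2) and the ratio $\mathcal E_{p,q}/(\rho\sigma)$. *We may therefore give $\rho$ and $\sigma$ any convenient values.*

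### 2.2. Some known results

We use the following standard facts.

**(F1)** Every monotone set lies in the graph of a maximal monotone operator. For a maximal monotone operator, (1.2) has exactly one solution. Every nonexpansive map defined on a subset of a Euclidean space has a nonexpansive extension to the whole space (Kirszbraun's theorem). See [3].

**(F2)** Let $G$ be a $C^3$ function on a Euclidean space, with positive definite Hessian. Put $\|h\|_y=\langle h,\nabla^2G(y)h\rangle^{1/2}$, and let $\|\cdot\|_y^*$ be the dual norm. Suppose that $G$ is self-concordant, that is, $|D^3G(y)[h,h,h]|\le2\|h\|_y^3$. If $r=\|h\|_y<1$, then [24, section 4.1]

$$\|\nabla G(y+h)-\nabla G(y)-\nabla^2G(y)h\|_{y+h}^*\le\Big(\frac r{1-r}\Big)^2.$$

**(F3)** Let $g$ be smooth, $\psi=g'$, and $G(y)=\operatorname{tr}g(y)$ for symmetric matrices $y$. Then $\nabla G(y)=\psi(y)$. In an eigenbasis of $y$, with eigenvalues $y_i$,

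$$D^2G(y)[h,h]=\sum_{i,j}\psi[y_i,y_j]h_{ij}^2,\qquad D^3G(y)[h,h,h]=2\sum_{i,j,l}\psi[y_i,y_j,y_l]h_{ij}h_{jl}h_{li},$$

where brackets after $\psi$ denote divided differences [4, section V.3].

### 2.3. Some elementary results

Monotonicity and $\langle x^*,s^*\rangle=0$ give

$$\langle x,s\rangle\ge\langle x^*,s\rangle+\langle x,s^*\rangle\qquad\text{whenever }s\in M(x). \tag{2.2}$$

**Lemma 2.1.** *For $r\ge2$, let $\phi_r(\theta)=(\theta_+/r)^r$. For all $\theta\in\mathbb R$ and $h\le1$,*

$$\phi_r(\theta+h)\le\phi_r(\theta)+\phi_r'(\theta)h+(1+\phi_r'(\theta))h^2.$$

*Proof.* The function $\phi_r'(\theta)=(\theta_+/r)^{r-1}$ is nondecreasing and locally Lipschitz, and $\phi_r''\le1+\phi_r'$ away from zero. This settles the case $h\le0$. For $u\ge0$, Gronwall's inequality gives $1+\phi_r'(\theta+u)\le e^u(1+\phi_r'(\theta))$. Integrate the resulting bound on $\phi_r''$ twice, and use $e^h-1-h\le h^2$ on $[0,1]$. ∎

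**Lemma 2.2.** *In the setting of (F3), suppose that $\psi'>0$ and*

$$\psi[u,v,w]^2\le\psi[u,v]\,\psi[v,w]\,\psi[u,w]\qquad\forall u,v,w\in\mathbb R. \tag{2.3}$$

*Then $G$ is self-concordant and has positive definite Hessian.*

*Proof.* Positive definiteness follows from (F3). Let $B$ be the symmetric matrix with $B_{ij}=\psi[y_i,y_j]^{1/2}|h_{ij}|$. Then

$$|D^3G(y)[h,h,h]|\le2\operatorname{tr}B^3\le2(\operatorname{tr}B^2)^{3/2}=2\|h\|_y^3.\qquad∎$$

## 3. Convergence rate with adaptive diagonal penalties

Let $1<p,q\le2$, and fix the number $t$ of iterations. Using section 2.1, we scale the problem so that

$$p'\rho^p=q'\sigma^q=10^{-4}t. \tag{3.1}$$

No attempt is made to optimize numerical constants.

### 3.1. The scheme

Start from $\theta^0=\zeta^0=0\in\mathbb R^n$. Iteration $k=0,\dots,t-1$ has three steps. The index $k$ is omitted from auxiliary quantities.

*Step 1.* Put $y_i=\phi_{p'}'(\theta_i^k)$ and $\lambda_i=\phi_{q'}'(\zeta_i^k)$. Define

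$$(\hat y_i,\hat\lambda_i)=\begin{cases}(y_i,0)&\text{if }y_i\ge\lambda_i,\\(0,\lambda_i)&\text{otherwise,}\end{cases}\qquad H_k=\operatorname{diag}\Big(\frac{1+\lambda_i}{1+y_i}\Big). \tag{3.2}$$

*Step 2.* Solve

$$s^k=\hat\lambda-H_k(x^k-\hat y),\qquad s^k\in M(x^k). \tag{3.3}$$

*Step 3.* Put $d_i=(x_i^k-\hat y_i)/(1+y_i)$ and

$$I_k=\{i:\ |d_i|\ge1/2\ \text{ or }\ \min\{y_i,\lambda_i\}\ge1\}.$$

Let

$$\beta_i=\frac1{24(2+y_i+\lambda_i)(1+|d_i|)}\quad(i\in I_k),\qquad\beta_i=\frac18\quad(i\notin I_k).$$

With $\alpha_k=\min_i\beta_i$, update

$$\theta^{k+1}=\theta^k-\alpha_ks^k,\qquad\zeta^{k+1}=\zeta^k-\alpha_kx^k. \tag{3.4}$$

Steps 1 and 3 cost $O(n)$ scalar operations. Where $y_i$ and $\lambda_i$ are both small, the penalty is close to that of ordinary ADM. In general it is the primal-dual interior-point scaling of the shifted pair $(1+y_i,1+\lambda_i)$.

### 3.2. Some lemmas

Call iteration $k$ *long* if $I_k=\emptyset$, and *short* otherwise. Define the potential

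$$\Psi_k=\sum_{i=1}^n\big[\phi_{p'}(\theta_i^k)+\phi_{q'}(\zeta_i^k)\big]+\sum_{j<k}\alpha_j\langle x^j,s^j\rangle.$$

The argument has three parts.

1. The potential never increases, and a short iteration lowers it by a fixed amount (Lemma 3.1).
2. The potential is bounded below. Hence most iterations are long, and the accumulated violations are controlled (Lemma 3.2).
3. Averaging gives the rate (Theorem 3.3).

**Lemma 3.1.** *The scheme (3.2)–(3.4) satisfies $\Psi_{k+1}\le\Psi_k$. If iteration $k$ is short, then $\Psi_{k+1}\le\Psi_k-1/1152$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *Under (1.3) and (3.1),*

$$\sum_{k<t}\alpha_k\ge\frac t{16},\qquad\sum_{k<t}\alpha_k\langle x^k,s^k\rangle\le0,\qquad\rho\|\theta_+^t\|_{p'}+\sigma\|\zeta_+^t\|_{q'}\le\frac{8t}{10^4}.$$

*Proof.* Put $U=\|\theta_+^t\|_{p'}/p'$ and $V=\|\zeta_+^t\|_{q'}/q'$. Let

$$P=U^{p'}+V^{q'},\qquad W=p'\rho U+q'\sigma V.$$

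Thus $P$ is the first sum in $\Psi_t$, and $W$ is the left side of the third assertion. Since $\Psi_t\le\Psi_0=0$ and $P\ge0$, the second assertion holds.

Young's inequality and $p\le p'$ give

$$p'\rho U=p'(2^{1/p'}\rho)(2^{-1/p'}U)\le2p'\rho^p+U^{p'}/2.$$

The same estimate for $V$, together with (3.1), yields $W\le P/2+4t/10^4$.

By (2.2), (3.4), the nonnegativity of $x^*$ and $s^*$, and Hölder's inequality,

$$\sum_{k<t}\alpha_k\langle x^k,s^k\rangle\ge-\langle x^*,\theta^t\rangle-\langle s^*,\zeta^t\rangle\ge-W.$$

If $m$ iterations are short, Lemma 3.1 now gives

$$-\frac m{1152}\ge\Psi_t\ge P-W\ge\frac P2-\frac{4t}{10^4}.$$

Hence $m<t/2$ and $P\le8t/10^4$, and so $W\le8t/10^4$. The first assertion follows because $\alpha_k=1/8$ in every long iteration. ∎

### 3.3. Convergence rate

**Theorem 3.3.** *Let $M$ be maximal monotone, let $1<p,q\le2$, and let (1.1) have a solution satisfying (1.3). Given $t\ge1$, scale as in (3.1), run (3.2)–(3.4), and put*

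$$(\bar x,\bar s)=\frac{\sum_{k<t}\alpha_k(x^k,s^k)}{\sum_{k<t}\alpha_k}.$$

*Then $F_M(\bar x,\bar s)\le0$ and*

$$\mathcal E_{p,q}(\bar x,\bar s)\le\rho\sigma\Big(\frac{10^4p'}t\Big)^{1/p}\Big(\frac{10^4q'}t\Big)^{1/q}. \tag{3.5}$$

*If $p=1$ or $q=1$, run the scheme with that exponent replaced by the one whose conjugate is $2+\log t$. Then (3.5) holds with the corresponding factor replaced by $10^4e(2+\log t)/t$.*

*Proof.* Let $\Lambda=\sum_{k<t}\alpha_k$. Convexity of $F_M$ and Lemma 3.2 give

$$F_M(\bar x,\bar s)\le\Lambda^{-1}\sum_{k<t}\alpha_k\langle x^k,s^k\rangle\le0.$$

Since $\bar s=-\theta^t/\Lambda$ and $\bar x=-\zeta^t/\Lambda$, the same lemma gives $\mathcal E_{p,q}(\bar x,\bar s)\le128/10^4$. Under (3.1), the right side of (3.5) equals one. Inequality (3.5) is invariant under scaling, so it holds in the original variables too.

Now let $r'=2+\log t$. The endpoint assertion follows from $\|\cdot\|_r\le\|\cdot\|_1$, $\|\cdot\|_\infty\le\|\cdot\|_{r'}$, and $t^{-1/r}\le e/t$. ∎

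*Remark 3.4.* Let $M$ be the normal cone operator of an affine subspace $\mathcal L$ that contains a point $x^*\ge0$ with $\|x^*\|_p\le\rho$. We may take $s^*=0$, and (3.3) is a weighted projection onto $\mathcal L$. Theorem 3.3 produces $\bar x\in\mathcal L$ with $\|\bar x_-\|_{q'}=O(\rho/t^{1/p+1/q})$ for fixed $p,q$, up to logarithms at the endpoints. Here are two examples, in which $\mathbf 1$ is the vector of ones.

(a) Suppose that an affine space of residuals contains $r^*$ with $\|r^*\|_\infty\le1$. Let $\mathcal L$ consist of the pairs $(\mathbf 1+r,\mathbf 1-r)$, and take $(p,q)=(2,1)$ and $\rho=2\sqrt n$. We obtain $\|r\|_\infty\le1+\epsilon$ after $O(n^{1/3}\epsilon^{-2/3})$ projections, up to logarithms.

(b) Suppose that $(\mathbf 1,\mathbf 1)$ is primal-dual feasible for a standard-form linear program. On the primal and dual equations, the duality gap equals $\mathbf 1^T(x+s)-n$. Let $\mathcal L$ be the affine space on which these equations hold and the gap is zero. Optimal pairs lie in $\mathcal L$ and have $\ell_1$ norm $n$. With $p=q=1$, we find a point of $\mathcal L$ with entries at least $-1$ after $O(\sqrt n\log(n+1))$ projections. Its midpoint with $(\mathbf 1,\mathbf 1)$ is feasible and has half the initial gap.

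## 4. The special case where $p=q=1$

In this case a barrier-like regularization gives a nonergodic estimate, saves one logarithm, and handles the semidefinite cone.

In this section, $x$ and $s$ are symmetric matrices with a fixed block-diagonal pattern, and $\langle x,s\rangle=\operatorname{tr}(xs)$. The inequalities in (1.1) refer to the semidefinite order. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the trace and spectral norms, and negative parts are taken spectrally. Blocks of size one give the orthant. We scale so that $\rho=\sigma=1$, fix $t\ge3$, and put $\eta=1/\log t<1$.

The function $\xi(\theta)=e^\theta-1+\eta\theta$ is a smooth bijection of $\mathbb R$ with positive derivative. Define $\psi$ and $G$ by

$$\psi(\xi(\theta))=-\xi(-\theta),\qquad g'=\psi,\qquad G(y)=\operatorname{tr}g(y). \tag{4.1}$$

For $\eta=0$, this construction would give the shifted barrier $\operatorname{tr}y-\log\det(I+y)$. For $\eta>0$, the wall of the barrier is softened, and $g$ grows like an entropy at $+\infty$. Since

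$$\psi'(\xi(\theta))=\frac{e^{-\theta}+\eta}{e^\theta+\eta}, \tag{4.2}$$

the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$.

Start from $y^0=0$ and $\tau_0=1/8$. For $k=0,\dots,t-1$, let $H_k=\nabla^2G(y^k)$ and compute

$$s^k=-\frac{\psi(y^k)}{\tau_k}-H_k\Big(x^k-\frac{y^k}{\tau_k}\Big),\qquad s^k\in M(x^k), \tag{4.3}$$

$$y^{k+1}=\tau_kx^k,\qquad\tau_{k+1}=(1+\delta_k)\tau_k,\qquad\delta_k=\frac\eta{500(1+\sqrt{\eta\tau_k})}. \tag{4.4}$$

Each iteration needs one subproblem of the form (1.2), one spectral decomposition, and scalar evaluations of $\psi$ and $\psi'$.

**Lemma 4.1.** *The function $G$ in (4.1) is self-concordant and has positive definite Hessian. Moreover,*

$$\psi[\xi(\theta),\xi(\theta')]\le\max\{1,e^{-\theta-\theta'}\}\qquad\forall\theta,\theta'\in\mathbb R. \tag{4.5}$$

*Proof.* By continuity, it suffices to consider distinct arguments. Let $\theta_1<\theta_2<\theta_3$ and $u_i=\xi(\theta_i)$. For $i=1,2$, let $a_i$ and $b_i$ be the means of $e^\theta$ and $e^{-\theta}$ over $[\theta_i,\theta_{i+1}]$. Then

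$$m_i:=\psi[u_i,u_{i+1}]=\frac{b_i+\eta}{a_i+\eta},\qquad\frac{b_i}{a_i}=e^{-\theta_i-\theta_{i+1}},$$

which proves (4.5). Since $a_1<a_2$ and $b_1>b_2$,

$$1\le\frac{m_1}{m_2}=\frac{b_1+\eta}{b_2+\eta}\cdot\frac{a_2+\eta}{a_1+\eta}\le\frac{b_1a_2}{b_2a_1}=e^{\theta_3-\theta_1}.$$

The function $r+1/r-2$ increases on $[1,\infty)$. Therefore

$$\frac{(m_1-m_2)^2}{m_1m_2}\le(e^{\theta_3}-e^{\theta_1})(e^{-\theta_1}-e^{-\theta_3})\le(u_3-u_1)\big(\psi(u_3)-\psi(u_1)\big).$$

Multiplying by $m_1m_2/(u_3-u_1)^2$ gives (2.3), and Lemma 2.2 applies. ∎

In the usual interior-point analysis, the step is limited by the barrier parameter. The next lemma replaces that parameter by a quantity independent of the dimension.

**Lemma 4.2.** *Assume (1.3) with $p=q=1$ and $\rho=\sigma=1$. Let $s\in M(x)$, $0<\tau\le t^2$, and $y=\tau x$. If $\|\tau s+\psi(y)\|_y^*\le1/9$, then*

$$\tau x\succeq-6I,\qquad\tau s\succeq-7I,\qquad\tau^2\langle x,s\rangle\le1/\eta, \tag{4.6}$$

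*and*

$$\|y\|_y+\|\psi(y)\|_y^*\le59(1+\sqrt{\eta\tau})/\eta. \tag{4.7}$$

*Proof.* See Appendix B. ∎

**Theorem 4.3.** *Let $M$ be maximal monotone on a space of block-diagonal symmetric matrices. Suppose that the semidefinite problem (1.1) has a solution with $\operatorname{tr}x^*\le\rho$ and $\operatorname{tr}s^*\le\sigma$. Given $t\ge3$, scale to $\rho=\sigma=1$ and run (4.3)–(4.4). The last iterate satisfies $s^{t-1}\in M(x^{t-1})$ and*

$$\mathcal E_{1,1}(x^{t-1},s^{t-1})\le C\rho\sigma\,\frac{\log t}{t^2},$$

*where $C$ is an absolute constant.*

*Proof.* From (4.4), $\sqrt{\tau_{k+1}}\le\sqrt{\tau_k}+1/1000$. Thus $\tau_k\le t^2$ throughout.

We first show by induction that $r_k:=\|y^{k+1}-y^k\|_{y^k}\le1/4$. Since $H_0$ is the identity, $s^0=-x^0$. Then (2.2) gives $\|x^0\|^2\le\langle x^0,x^*-s^*\rangle\le2\|x^0\|$. Hence $r_0=\|x^0\|/8\le1/4$.

Suppose that $r_k\le1/4$, and write $y=y^{k+1}$. By (4.3),

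$$\omega:=\tau_ks^k+\psi(y)=\psi(y)-\psi(y^k)-H_k(y-y^k).$$

Lemma 4.1 and (F2) give $\|\omega\|_y^*\le1/9$. So Lemma 4.2 applies to $(x^k,s^k,\tau_k)$.

If $k<t-1$, put $h=y^{k+2}-y$ and $v=H_{k+1}^{-1}\big(\delta_k\psi(y)-(1+\delta_k)\omega\big)$. Then

$$\tau_{k+1}(x^{k+1}-x^k)=h-\delta_ky,\qquad\tau_{k+1}(s^{k+1}-s^k)=-H_{k+1}(h-v).$$

Monotonicity gives $\langle h-\delta_ky,H_{k+1}(h-v)\rangle\le0$. Thus $h$ lies in the $\|\cdot\|_y$-ball that has the segment from $\delta_ky$ to $v$ as a diameter. By (4.7),

$$r_{k+1}\le\delta_k\|y\|_y+\|v\|_y\le\delta_k\big(\|y\|_y+\|\psi(y)\|_y^*+1\big)+\frac19\le\frac{60}{500}+\frac19<\frac14.$$

This completes the induction. With $\tau=\tau_{t-1}$, (4.6) now yields

$$\mathcal E_{1,1}(x^{t-1},s^{t-1})\le\frac{13}\tau+\frac{\log t}{\tau^2}. \tag{4.8}$$

It remains to bound $\tau$ from below. Let $J(u)=\sqrt{u/\eta}+\eta^{-1}\log(8u)$. For $0\le\delta\le1$, both $\sqrt{1+\delta}-1$ and $\log(1+\delta)$ are at least $\delta/3$. Hence $J(\tau_{k+1})-J(\tau_k)\ge1/1500$. Since $J(\tau_0)\ge0$ and $8\tau\le t^4$,

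$$\sqrt{\tau\log t}\ge\frac{t-1}{1500}-4\log^2t.$$

Together with $\tau\ge1/8$, this gives $\tau\ge ct^2/\log t$ for all $t\ge3$, with an absolute constant $c>0$. Substitution into (4.8) proves the theorem. ∎

## 5. Optimality of the exponent

Subproblem (1.2) can be written as $s+Hx=c$ with $s\in M(x)$. A *deterministic $t$-step method* chooses $t$ queries $(H,c)$ in succession, each as a function of the earlier answers. It then outputs a pair $(\bar x,\bar s)$ that depends only on the answers. The matrices $H$ may be any symmetric positive definite matrices, and all other computation is free.

**Theorem 5.1.** *Let $p,q\in[1,2]$, $\rho,\sigma>0$, $t\ge1$, and $n\ge1100(t+1)^5$. For every deterministic $t$-step method, there is a maximal monotone operator on $\mathbb R^n$ such that (1.1) has a solution satisfying (1.3), while*

$$\mathcal E_{p,q}(\bar x,\bar s)\ge\frac{\rho\sigma}{32(t+1)^{1/p+1/q}}.$$

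*Proof.* Put $T=t+1$, and scale so that $\rho=T^{1/p}$ and $\sigma=T^{1/q}$. We must force an error of at least $1/32$. For $0\le k\le T$ and $z=(x,s)$, define

$$\kappa=\frac1{32T^2},\quad\gamma_k=(T-k)\kappa,\quad m_k=\frac1{16}-\frac k{32T},\quad Q_k(z)=\langle x,s\rangle-\gamma_k\|z\|^2.$$

We construct answers $z^j=(x^j,s^j)$ and candidate solutions $w^k=(u^k,v^k)$, starting from $w^0=0$. The vectors $u^k,v^k$ will have entries in $\{0,1\}$, disjoint supports, and $k$ nonzero entries in total. We maintain

$$Q_k(z^j-z^l)\ge0,\qquad Q_k(z^j-w^k)\ge m_k\qquad(1\le j,l\le k). \tag{5.1}$$

*Moving the candidate.* Suppose that (5.1) holds for some $k\le t$. Call an index $i$ *admissible* if $u_i^k=v_i^k=0$ and, for every $j\le k$, the $i$th entries of both parts of $z^j-w^k$ are at most $\kappa\|z^j-w^k\|$ in absolute value. At most $k(1+\kappa^{-2})$ indices fail. So more than $2(t+2)$ are admissible.

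Let $i$ be admissible, and let $g$ be either $(e_i,0)$ or $(0,e_i)$, where $e_i$ is the $i$th unit vector. With $d=z^j-w^k$, expansion and $2\gamma_{k+1}\le1$ give

$$Q_{k+1}(d-g)\ge Q_k(d)+\kappa\|d\|^2-2\kappa\|d\|-\gamma_{k+1}\ge m_k-\gamma_k\ge m_{k+1}. \tag{5.2}$$

The first inequality of (5.1) is preserved for the old answers because $Q_{k+1}\ge Q_k$.

*Answering a query.* Let $k<t$, and let $(H,c)$ be the next query. Choose $\epsilon\in(0,1)$ with $\epsilon/(1+\epsilon^2)=\gamma_{k+1}$. Define

$$x'=\frac{x-\epsilon s}{\sqrt{1+\epsilon^2}},\qquad s'=\frac{s-\epsilon x}{\sqrt{1+\epsilon^2}},\qquad\tilde H=(I+\epsilon H)^{-1}(H+\epsilon I),$$

$$a(z)=\tfrac12(\tilde H^{1/2}x'+\tilde H^{-1/2}s'),\qquad b(z)=\tfrac12(\tilde H^{1/2}x'-\tilde H^{-1/2}s').$$

The map $z\mapsto(a(z),b(z))$ is a linear bijection, and $Q_{k+1}(z)=\|a(z)\|^2-\|b(z)\|^2$. Moreover, $(H+\epsilon I)x'+(I+\epsilon H)s'$ is a fixed positive multiple of $Hx+s$. Hence the query equation is equivalent to $a(z)=a^\circ$ for a prescribed vector $a^\circ$.

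Let $L$ be spanned by $a^\circ$, $a(w^k)$, and $a(z^1),\dots,a(z^k)$. We have $a(e_i,e_i)=Ke_i$, where

$$K=\tfrac12\sqrt{1-2\gamma_{k+1}}\,(\tilde H^{1/2}+\tilde H^{-1/2})\succeq I/\sqrt2.$$

The squared projections of the $e_i$ onto $K^{-1}L$ sum to at most $k+2$. So all but at most $2(k+2)$ indices satisfy

$$\operatorname{dist}(Ke_i,L)\ge\operatorname{dist}(e_i,K^{-1}L)/\sqrt2\ge1/2.$$

Choose an admissible index with this property. For one of $g=(e_i,0)$ and $g=(0,e_i)$, we have $\operatorname{dist}(a(g),L)\ge1/4$. Set $w^{k+1}=w^k+g$ for that choice.

Since $m_{k+1}\le1/16$, we can shorten the component of $a(w^{k+1})$ orthogonal to $L$ to obtain $\hat a$ with

$$\|\hat a-f\|^2=\|a(w^{k+1})-f\|^2-m_{k+1}\qquad\forall f\in L.$$

By (5.1) and (5.2), the assignment $a(z^j)\mapsto b(z^j)$, $\hat a\mapsto b(w^{k+1})$ is well defined and nonexpansive. Extend it by (F1), and let $b^\circ$ be its value at $a^\circ$. The point $z^{k+1}$ with coordinates $(a^\circ,b^\circ)$ satisfies the query equation, and (5.1) holds for $k+1$.

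*Completing the operator.* After $t$ answers, the output $(\bar x,\bar s)$ is determined. Choose an admissible $i$ with $e_i\notin\operatorname{span}\{s^1,\dots,s^t,\bar s,v^t\}$, and set $(u,v)=(u^t,v^t+e_i)$. By (5.2),

$$\langle x^j-u,s^j-v\rangle\ge1/32\qquad(1\le j\le t).$$

Since $v\notin\operatorname{span}\{s^1,\dots,s^t,\bar s\}$, there is a vector $h$ orthogonal to that span with $\langle h,v\rangle=-1/32$. The set

$$\{z^1,\dots,z^t,\ (u,v),\ (u+h,v)\}$$

is then monotone. Let $M$ be a maximal monotone extension. By the uniqueness in (F1), the method receives exactly the constructed answers when it is applied to $M$.

The pair $(u,v)$ solves (1.1) and satisfies (1.3). Testing $F_M$ with $(u+h,v)$ gives

$$F_M(\bar x,\bar s)\ge\langle\bar x,v\rangle+\langle u,\bar s\rangle+\frac1{32}\ge\frac1{32}-\sigma\|\bar x_-\|_{q'}-\rho\|\bar s_-\|_{p'}.$$

Thus $\mathcal E_{p,q}(\bar x,\bar s)\ge1/32$. ∎

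The same proof applies to $n\times n$ symmetric matrices, with the orthonormal matrices $e_ie_i^T$ in place of $e_i$. Hence Theorem 4.3 is optimal among dimension-free estimates for deterministic methods, up to the factor $\log t$.

## 6. Conclusions

For monotone complementarity problems on the orthant and fixed $1<p,q\le2$, the best dimension-free rate that a deterministic method can obtain from $t$ subproblems (1.2) has order $\rho\sigma/t^{1/p+1/q}$. Diagonal penalties of interior-point type attain it. For $p=q=1$, a softened logarithmic barrier gives the nonergodic rate $O(\rho\sigma\log t/t^2)$, on the semidefinite cone as well as on the orthant.

We have not determined whether this last logarithm is necessary, or whether Theorem 3.3 extends to the intermediate Schatten norms. The lower bound leaves randomized methods open. It would also be useful to know how rarely the penalty matrix can be updated without losing these rates.

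## Appendix A. Proof of Lemma 3.1

Fix an iteration and a coordinate, and omit their indices. With step length $\alpha$, this coordinate changes the potential by

$$\Delta(\alpha)=\phi_{p'}(\theta-\alpha s)-\phi_{p'}(\theta)+\phi_{q'}(\zeta-\alpha x)-\phi_{q'}(\zeta)+\alpha xs.$$

We claim that

$$\Delta(\beta)\le-\frac1{1152}\ \text{ for coordinates in }I_k,\qquad\Delta(\beta)\le0\ \text{ for the others}. \tag{A.1}$$

The lemma follows from this claim. Indeed, $\Delta$ is convex, $\Delta(0)=0$, and $\alpha_k\le\beta$, so every coordinate has $\Delta(\alpha_k)\le0$. In a short iteration, $\alpha_k$ equals $\beta$ for some coordinate in $I_k$.

Interchanging $(x,y,\theta,p',d)$ with $(s,\lambda,\zeta,q',-d)$ if necessary, we may assume that $\lambda\le y$ and $(\hat y,\hat\lambda)=(y,0)$. Put $A=1+y$ and $B=1+\lambda$. Then

$$x=y+Ad,\qquad s=-Bd.$$

If $\alpha x\ge-1$ and $\alpha s\ge-1$, Lemma 2.1 gives

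$$\Delta(\alpha)\le-\alpha\Gamma+\alpha^2(As^2+Bx^2), \tag{A.2}$$

where

$$\Gamma=ys+\lambda x-xs=ABd^2+\lambda Ad+\lambda y.$$

From $\lambda\le y$ we get $\lambda A\le yB$, and so $\lambda A|d|\le(\lambda y\cdot ABd^2)^{1/2}$. Consequently,

$$\Gamma\ge\tfrac12(ABd^2+\lambda y). \tag{A.3}$$

*Coordinates in $I_k$.* Put $D=1+|d|$. If $|d|\ge1/2$, then $d^2\ge D/6$. Otherwise $y\ge\lambda\ge1$, and $\lambda y/(AB)\ge1/4\ge D/6$. In both cases, (A.3) gives $\Gamma\ge ABD/12$.

We have $|x|\le AD$, $|s|\le BD$, and $\beta=1/(24(A+B)D)$. Thus (A.2) applies and yields

$$\Delta(\beta)\le-\frac{\beta ABD}{12}+\beta^2AB(A+B)D^2=-\frac{AB}{576(A+B)}\le-\frac1{1152}.$$

*Other coordinates.* Now $|d|<1/2$, $B<2$, and $\beta=1/8$. In particular, $|s|<1$ and $x\ge-1/2$.

If $x\ge0$, then $\phi_{q'}(\zeta-\beta x)\le\phi_{q'}(\zeta)$. Applying Lemma 2.1 only to $\phi_{p'}$ gives

$$\Delta(\beta)\le-\beta ABd^2+\beta^2AB^2d^2\le0.$$

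If $x<0$, then $y<A|d|<A/2$. Hence $A<2$ and $|x|\le A|d|$. By (A.2) and (A.3),

$$\Delta(\beta)\le ABd^2\Big(-\frac\beta2+\beta^2(A+B)\Big)\le0.$$

This proves (A.1). ∎

## Appendix B. Proof of Lemma 4.2

Work in a blockwise eigenbasis of $y$, and write its eigenvalues as $y_i=\xi(\theta_i)$. The matrix $z=-\psi(y)$ is diagonal, with entries $z_i=\xi(-\theta_i)$. Since $y_iz_i\le0$, we can define

$$\omega=\tau s-z,\qquad\Theta=\max_i|\theta_i|,\qquad\ell=1+\eta\Theta,\qquad N=-\langle y,z\rangle=\sum_i|y_iz_i|.$$

*Lower bounds for $x$ and $s$.* The definition of $\xi$ gives $y\succeq-\ell I$. Let $B=\operatorname{diag}(1+e^{-\theta_i})$. By (4.5), $\psi[y_i,y_j]\le B_{ii}B_{jj}$. Therefore

$$\|B^{-1/2}\omega B^{-1/2}\|^2\le\sum_{i,j}\frac{\omega_{ij}^2}{\psi[y_i,y_j]}=(\|\omega\|_y^*)^2\le1.$$

It follows that $\omega\succeq-B$. Hence

$$\tau x\succeq-\ell I,\qquad\tau s\succeq z-B\succeq-(\ell+1)I. \tag{B.1}$$

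*The local norms.* Put $h_i=\psi'(y_i)$. We claim that

$$\max\{h_iy_i^2,\ z_i^2/h_i\}\le4\ell|y_iz_i|/\eta. \tag{B.2}$$

This is trivial if $\theta_i=0$. Changing the sign of $\theta_i$ interchanges $y_i$ with $z_i$ and $h_i$ with $1/h_i$, so we may assume $\theta_i>0$. Concavity of $\psi$ gives $h_iy_i\le|z_i|\le y_i$, which bounds the first term. For the second, (4.2) gives

$$\frac{|z_i|}{h_iy_i}\le\frac{|z_i|}{y_i}\cdot\frac{e^{\theta_i}+1}\eta.$$

If $\theta_i\le1$, the right side is at most $4/\eta$. If $\theta_i\ge1$, it is at most $3\ell/\eta$, because $|z_i|\le\ell$ and $y_i\ge e^{\theta_i}-1$. This proves (B.2). Summing over $i$, we obtain

$$\max\{\|y\|_y,\ \|z\|_y^*\}\le2\sqrt{\ell N/\eta}. \tag{B.3}$$

*Bounds for $N$ and $\ell$.* From (B.3) and $\|\omega\|_y^*\le1/9$,

$$\tau^2\langle x,s\rangle=-N+\langle y,\omega\rangle\le-N+\frac29\sqrt{\frac{\ell N}\eta}\le-\frac N2+\frac\ell{40\eta}. \tag{B.4}$$

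On the other hand, (2.2), (B.1), and the trace bounds give $\tau^2\langle x,s\rangle\ge-\tau(2\ell+1)\ge-3\ell\tau$. Thus

$$N\le\ell(6\tau+1/\eta). \tag{B.5}$$

If $\Theta<1$, then $\ell\le2$. If $\Theta\ge1$, an index attaining $\Theta$ contributes at least $(e^\Theta-1)\ell/2$ to $N$. Then (B.5) gives

$$e^\Theta\le1+12t^2+2\log t\le13t^2\le t^5.$$

Hence $\ell\le6$ in all cases, and (4.6) follows from (B.1) and (B.4). Finally, (B.3) and (B.5) yield

$$\|y\|_y+\|z\|_y^*\le\frac{24}\eta\sqrt{6\eta\tau+1}\le\frac{59(1+\sqrt{\eta\tau})}\eta,$$

which is (4.7). ∎
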